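# On the Integrality Gap of Lovász's Theta Function for the Max Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two upper bounds on the stability number $\alpha(G)$ of an $n$-vertex graph are Lovász's Theta function $\vartheta(G)$ and the linear program formed by all rank inequalities whose right-hand side is at most a fixed constant. In the worst case, the linear program exceeds $\alpha(G)$ by a factor of order $n/\log^2 n$, as does the clique cover number. To our knowledge, no better guarantee was known for $\vartheta(G)$.

In this work, we prove that every graph satisfies $\vartheta(G)/\alpha(G)=O\big(n(\log\log n)^{14}/\log^{9/4}n\big)$. The worst-case gap of the Theta function is therefore of smaller order than that of rank inequalities with any fixed bound on the right-hand side. The proof shows that a large vertex set carrying a good orthonormal representation has large subsets on which inner products are rarely zero. Exact orthogonality is necessary: when it is relaxed to an inequality, as in Szegedy's variant of $\vartheta$, we show that the gap is again of order $n/\log^2 n$. We do not claim that the exponent $9/4$ is optimal.

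**1998 ACM Subject Classification** G.1.6 Optimization; G.2.2 Graph Theory

**Keywords and phrases** Maximum stable set problem, Lovász's Theta function, rank inequalities, integrality gap, anti-concentration

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with complement $\bar G$. The *Maximum Stable Set* (MSS) problem asks for the largest size $\alpha(G)$ of a set of pairwise nonadjacent vertices. The simplest upper bound on $\alpha(G)$ is the clique cover number $\bar\chi(G)$. It is improved by the *rank inequalities* $\sum_{i\in U}x_i\le\alpha(G[U])$ of Chvátal [5], and by the semidefinite programs of Lovász [17] and Szegedy [18].

▶ **Definition 1.** The bound $\rho_k(G)$ is the maximum of $\sum_i x_i$ over all $x\ge0$ satisfying the rank inequalities with right-hand side (RHS) at most $k$. The Theta function is
$$\vartheta(G):=\max\Big\{\sum_{i,j}X_{ij}: X\succeq0,\ \operatorname{tr}X=1,\ X_{ij}=0\ \ \forall ij\in E\Big\}.$$
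The bound $\vartheta^+(G)$ is obtained by replacing $X_{ij}=0$ with $X_{ij}\le0$. The *gap* of a bound is its largest ratio to $\alpha(G)$ over all graphs on $n$ vertices.

We have $\alpha\le\rho_k\le\bar\chi$ and $\alpha\le\vartheta\le\vartheta^+\le\bar\chi$. Coniglio and Gualandi [6, 7] asked whether $\rho_k$ is stronger than $\vartheta$ already for small $k$, and found that it is on many sparse instances. We study the worst-case form of this question.

Erdős [8] proved that the gap of $\bar\chi$ is $\Theta(n/\log^2n)$, so all of these bounds have gap $O(n/\log^2 n)$. To our knowledge, this estimate, which makes no use of semidefinite programming, has remained the best one for $\vartheta$. Our main result improves on it. Let $\psi(n):=(\ln n)^{9/4}/(\ln\ln n)^{14}$.

▶ **Theorem 2.** *There is an absolute constant $C$ such that every graph on $n\ge16$ vertices satisfies*
$$\vartheta(G)\le C\,\frac{n}{\psi(n)}\,\alpha(G).$$

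In contrast, the gaps of $\vartheta^+$ and of $\rho_k$, for each fixed $k$, are $\Theta(n/\log^2n)$. Theorem 2 also yields a subexponential Ramsey bound: a graph with $\alpha(G)\le k$ and $\vartheta(\bar G)\le k$ has at most $\exp(k^{8/9+o(1)})$ vertices.

The closest earlier upper bounds are due to Karger, Motwani, and Sudan [15] and to Alon and Kahale [1]. Their rounding methods give large stable sets when $n/\vartheta(G)$ is much smaller than $\log n$. It is also shown in [1] that $\alpha(G)<k$ implies $\vartheta(G)=O(n^{1-2/k})$; see [2] for extensions, and [3] for bounds in terms of the maximum degree. These results do not exclude graphs with $\alpha(G)=O(\log n)$ and $\vartheta(G)=\Omega(n/\log n)$, whereas Theorem 2 does. In the other direction, Feige [11] proved that the gap of $\vartheta$ is at least $n/2^{O(\sqrt{\log n})}$ for infinitely many $n$. His approximation algorithm [12] has ratio $O(n(\log\log n)^2/\log^3n)$, but its analysis starts from an actual stable set and does not bound the gap of $\vartheta$.

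Our proof draws on some known ideas. Reweighting vectors until their low moments stabilize is in the spirit of Barak, Kothari, and Steurer [4]. The Hermite computation in Section 4.3 is of the kind used for low-degree likelihood ratios [16]. Gaussian behaviour of the inner product of two independent vectors was studied, for log-concave distributions, by Jiang, Lee, and Vempala [14].

Section 2 treats $\rho_k$ and $\vartheta^+$. Section 3 extracts well-behaved vertex sets, called cores, from an optimal solution for $\vartheta$. Section 4 proves that cores contain few orthogonal pairs. Section 5 derives Theorem 2 and its consequences, and Section 6 concludes.

## 2 Relaxations with a gap of order $n/\log^2 n$

Throughout the paper, $C$ and $c$ denote positive absolute constants whose values may change from line to line. By the result of Erdős, only lower bounds are needed in this section. The first is a standard random graph argument.

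▶ **Observation 3.** *For each fixed $k\ge1$, the gap of $\rho_k$ is $\Theta(n/\log^2n)$.*

**Proof.** Take $G=G(n,1/2)$, so that $\alpha(G)=O(\log n)$ with high probability. In a set $U$ of $u\ge2k$ vertices, choose a maximal family of $(k+1)$-subsets, no two of which share a pair. By Turán's theorem, it has $\Omega_k(u^2)$ members. They are stable independently, so $\Pr[\alpha(G[U])\le k]\le e^{-\Omega_k(u^2)}$. By a union bound, with high probability every $U$ with $\alpha(G[U])\le k$ has at most $C_k\ln n$ vertices, for a suitable $C_k$. The constant vector $1/(C_k\ln n)$ is then feasible. ◀

The second lower bound uses a dense version of the geometric graphs of Feige, Langberg, and Schechtman [13].

▶ **Proposition 4.** *The gap of $\vartheta^+$ is $\Theta(n/\log^2n)$.*

**Proof.** Let $h:=\lceil C_0\ln n\rceil$ for a large constant $C_0$. Take independent standard Gaussian vectors $g_1,\dots,g_n$ in dimension $h^2$, and join $i$ to $j$ when $\langle g_i,g_j\rangle\le-h$. With high probability, $\|g_i\|^2\le2h^2$ for all $i$. The matrix with entries $h+\langle g_i,g_j\rangle$ is positive semidefinite and nonpositive on the edges. Its trace is at most $3nh^2$ and its entries sum to at least $hn^2$. Hence $\vartheta^+(G)\ge n/(3h)$.

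Let $P$ be the matrix with rows $g_1/h,\dots,g_h/h$. Except with probability $2e^{-ch^2}$, its singular values lie in $[1/2,2]$ [19, Corollary 5.35]. For such a $P$, the function
$$g\mapsto\sum_{i\le h}\max\{0,-1-(Pg)_i\}$$
is $2\sqrt h$-Lipschitz and has Gaussian mean at least $ch$. By Gaussian concentration, it vanishes with probability at most $e^{-ch}$. If $\{1,\dots,2h\}$ is stable, it vanishes at each of $g_{h+1},\dots,g_{2h}$. The expected number of stable sets of size $2h$ is thus at most $3n^{2h}e^{-ch^2}=o(1)$. ◀

Any proof of Theorem 2 must therefore use that the edge constraints are equations.

## 3 Orthonormal representations and their cores

From now on, $n$ exceeds a suitable absolute constant, and
$$\ell:=\ln n,\qquad L:=\ln\ell,\qquad R:=\lfloor \ell/L^3\rfloor,\qquad S:=10RL.$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\xi\|_p:=(\mathbb E|\xi|^p)^{1/p}$ for a random variable $\xi$. A subset $A\subseteq U$ is *$t$-large in $U$* if $|A|\ge e^{-t}|U|$.

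Given vectors $x_i$ indexed by vertices, *$x$ drawn from $A$* means $x=x_i$ for a uniformly random $i\in A$. Different draws are independent. For such an $x$, let $\bar x_A:=\mathbb Ex$ and $M_A:=\mathbb E\,xx^{\mathsf T}$. For $x,x'$ drawn from $A,A'$, we have $\mathbb E\langle x,x'\rangle^2=\langle M_A,M_{A'}\rangle$. In particular, $\|\bar x_A\|^2\le\|M_A\|$.

### 3.1 Normalizing the representation

By [17], $\vartheta(G)$ is the maximum of $\sum_{i\in V}\langle v_0,v_i\rangle^2$ over unit vectors $v_0$ and $v_i$ with $v_i\perp v_j$ for all $ij\in E$. Let
$$D:=2n/\vartheta(G)\ge2,\qquad \kappa:=D/R.$$
Theorem 2 is trivial if $D>\ell^3$, so we assume $D\le\ell^3$.

▶ **Lemma 5.** *We have $\alpha(G)\ge R$. Moreover, there are a set $W\subseteq V$ with $|W|\ge\sqrt n$ and vectors $(x_i)_{i\in W}$ such that:*

*(a) $\|x_i\|^2\le D$, and $x_i\perp x_j$ whenever $ij\in E$;*

*(b) $\|M_W\|=1$, and $\|M_A\|\le2$ for every $A$ that is $3S$-large in $W$.*

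**Proof.** Take optimal vectors and let $V_0:=\{i:\langle v_0,v_i\rangle^2\ge1/D\}$. Since $\vartheta(G)\le|V_0|+n/D$, we have $|V_0|\ge n/D$. By Bessel's inequality, cliques in $V_0$ have at most $D$ vertices. The Erdős–Szekeres bound [9] gives $|V_0|\le(D+1)^{\alpha(G)}$, so $\alpha(G)\ge\ell/(4L)\ge R$.

For $i\in V_0$, let $x_i:=v_i/\langle v_0,v_i\rangle$. Then (a) holds. As $\langle v_0,x_i\rangle=1$, every nonempty $A\subseteq V_0$ has $1\le\|M_A\|\le D$.

Start with $W=V_0$. While some $3S$-large $A\subseteq W$ has $\|M_A\|>2\|M_W\|$, replace $W$ by $A$. This happens at most $\log_2D\le5L$ times, so the final set has size at least $e^{-15SL}n/D\ge\sqrt n$. Finally, multiply all vectors by $\|M_W\|^{-1/2}\le1$. ◀

### 3.2 Cores

Let $z_i:=(x_i,x_ix_i^{\mathsf T})$, and let $\bar z_A:=(\bar x_A,M_A)$ be its mean over $A$. By Lemma 5, every $3S$-large $A\subseteq W$ satisfies $\|\bar x_A\|^2\le2$ and $\|\bar z_A\|^2\le6$.

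▶ **Definition 6.** The *potential* of a nonempty set $A\subseteq W$ is
$$\Phi(A):=\ln(|A|/|W|)+R\|\bar z_A\|^2.$$
If $X$ is $(3S/2)$-large in $W$, a *core* of $X$ is a maximizer of $\Phi$ among the subsets of $X$ that are $3S$-large in $W$.

▶ **Lemma 7.** *Every core $U$ has the following properties.*

*(a) $U$ is $2S$-large in $W$, and $|U|\ge n^{1/3}$.*

*(b) For $z$ drawn from $U$, every $u$, and $1\le p\le R$, we have $\|\langle u,z-\bar z_U\rangle\|_p\le C\|u\|\sqrt{p/R}$.*

*(c) If $A\subseteq U$ and $|A|=\eta|U|$ with $e^{-S}\le\eta\le1/2$, then $\Phi(U\setminus A)\ge\Phi(U)-2\eta\ln(e/\eta)$.*

**Proof.** If $U$ is a core of $X$, then $\ln(|U|/|W|)+6R\ge\Phi(U)\ge\Phi(X)\ge-3S/2$. This gives (a). Consequently, every $S$-large subset of $U$ takes part in the maximization.

Write $\bar z:=\bar z_U$. Deleting a vertex $i$ moves the mean by $-(z_i-\bar z)/(|U|-1)$, so
$$0\ge\Phi(U\setminus\{i\})-\Phi(U)\ge-\frac{1+2R\langle\bar z,z_i-\bar z\rangle}{|U|-1}.$$
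Thus $2R\langle\bar z,z_i-\bar z\rangle\ge-1$ for all $i\in U$. If $A$ is $t$-large in $U$ with $t\le S$, maximality also gives
$$R\|\bar z_A-\bar z\|^2+2R\langle\bar z,\bar z_A-\bar z\rangle\le t.\tag{1}$$
Together, these inequalities imply $R\|\bar z_A-\bar z\|^2\le t+1$.

Let $\|u\|=1$ and $\xi:=\langle u,z-\bar z\rangle$. By the last inequality, the set on which $\xi>\sqrt{(t+1)/R}$ is not $t$-large, and the same holds for $-\xi$. Hence $\Pr[R\xi^2>t+1]\le2e^{-t}$ for $0\le t\le S$. Since $|\xi|\le3D$,
$$\mathbb E|\xi|^p\le(Cp/R)^{p/2}+2e^{-S}(3D)^p.$$
For $p\le R$, the last term is at most $R^{-p/2}$. This proves (b).

For (c), we have $\bar z_{U\setminus A}-\bar z=-\frac{\eta}{1-\eta}(\bar z_A-\bar z)$. By (1),
$$\Phi(U\setminus A)-\Phi(U)\ge\ln(1-\eta)-\frac{\eta}{1-\eta}\ln\frac1\eta\ge-2\eta\ln\frac e\eta.$$
◀

Large sets can be almost partitioned into cores, which yields moment bounds on all of them.

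▶ **Lemma 8.** *Let $x,x'$ be drawn from $A,A'\subseteq W$, and let $1\le p\le R$.*

*(a) If $A,A'$ are cores, then $\|\langle x,x'\rangle-\langle\bar x_A,\bar x_{A'}\rangle\|_p\le C\sqrt{\kappa p}$.*

*(b) If $A,A'$ are $(S/2)$-large in $W$, then $\|\langle x,x'\rangle\|_2\le2$ and $\|\langle x,x'\rangle\|_p\le C(1+\sqrt{\kappa p})$.*

**Proof.** The variable in (a) equals $\langle x-\bar x_A,x'\rangle+\langle\bar x_A,x'-\bar x_{A'}\rangle$. Apply Lemma 7(b) to both terms, conditioning on $x'$ in the first.

The first bound in (b) follows from $\langle M_A,M_{A'}\rangle\le4$. For the second, repeatedly remove a core from what is left of $A$, until fewer than $e^{-S}|A|$ vertices remain. Do the same for $A'$. Part (a) applies to each pair of removed cores, whose means have inner product at most $2$ in absolute value. The other pairs of vertices contribute at most $2e^{-S}D^p\le1$ to the $p$-th moment. ◀

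## 4 Orthogonal pairs in a core

The aim of this section is the following result.

▶ **Theorem 9.** *If $U$ is a core with $\Phi(U)\ge R/2$, and $x,x'$ are drawn from $U$, then*
$$\Pr[\langle x,x'\rangle=0]\le C\kappa L^6R^{-1/4}.$$

We consider a sum $w$ of $m$ independent centred vectors of $U$. The inner product of two such sums has nearly Gaussian exponential moments. By Cauchy–Schwarz, this controls the characteristic function of $\langle x,w\rangle$ with exponential accuracy. That accuracy allows us to take an $m$-th root and return to a single inner product.

### 4.1 Preliminary reductions

The hypothesis implies that $U$ is $6R$-large in $W$ and that $\|M_U\|+\|M_U\|^2\ge\|\bar z_U\|^2\ge1/2$. Hence $1/3\le\|M_U\|\le2$. Write $\bar x:=\bar x_U$.

Suppose first that $\kappa\le c_0/L$ for a small constant $c_0$. Lemma 8(a) with $p=2$ gives $\|\bar x\|^2\ge1/4$. With $p=2L$, it then gives
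$$\Pr[\langle x,x'\rangle=0]\le(4C\sqrt{2\kappa L})^{2L}\le\ell^{-2}.$$
This proves Theorem 9 in this case, since $\kappa\ge1/R$.

Lemmas 7 and 8, and the rest of this section, use $D$ only as an upper bound in $[1,\ell^3]$ on the squared norms. If $c_0/L<\kappa<1$, we may therefore replace $D$ by $R$, which increases $\kappa$ by a factor $O(L)$. It remains to show that, for $\kappa\ge1$,
$$\Pr[\langle x,x'\rangle=0]\le CL/s_0,\qquad\text{where } s_0:=R^{1/4}/(\kappa L^4).\tag{2}$$
We assume $\kappa\ge1$ for the rest of the section. We also assume $s_0\ge30L$, since otherwise (2) is trivial.

Let $y$ be drawn from the centred vectors $(x_i-\bar x)_{i\in U}$, so that $\|y\|\le2\sqrt D$. Define
$$\Sigma:=\mathbb E\,yy^{\mathsf T},\qquad q(u):=\langle u,\Sigma u\rangle,\qquad\gamma:=\operatorname{tr}\Sigma^2\le4,\qquad F(u):=\mathbb E\,e^{\langle u,y\rangle}.$$
For a symmetric matrix $P$ and $y=x-\bar x$, we have $\langle y,Py\rangle-\operatorname{tr}(P\Sigma)=\langle P,xx^{\mathsf T}-M_U\rangle-2\langle P\bar x,y\rangle$. Thus Lemma 7(b) gives, for $1\le p\le R$,
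$$\|\langle u,y\rangle\|_p\le C\|u\|\sqrt{p/R},\qquad\|\langle y,Py\rangle-\operatorname{tr}(P\Sigma)\|_p\le C\|P\|\sqrt{p/R}.\tag{3}$$
In particular, the eigenvalues of $\Sigma$ are at most $C/R$.

If $y,y'$ are instead drawn from sets $A,A'$ that are $R$-large in $U$, still centred at $\bar x$, then
$$\|\langle y,y'\rangle\|_2\le8,\qquad\|\langle y,y'\rangle\|_p\le C\sqrt{\kappa p}\quad(1\le p\le R).\tag{4}$$
This follows by expanding $\langle x-\bar x,x'-\bar x\rangle$ and applying Jensen's inequality and Lemma 8(b) to the pairs $(A,A')$, $(A,U)$, $(U,A')$, and $(U,U)$.

Since we only control moments up to order $R$, we need a variant of the usual subgaussian estimates. A random variable $\xi$ has *type $(\sigma,J)$* if $|\xi|\le J$ and $\|\xi\|_p\le\sigma\sqrt p$ for $1\le p\le R$.

▶ **Lemma 10.** *(a) If $\xi$ has type $(\sigma,J)$ and $0\le\lambda\le R/(2J)$, then $\mathbb E[e^{\lambda|\xi|}-\lambda|\xi|]\le e^{C\lambda^2\sigma^2}$. If also $\mathbb E\xi=0$, then $\mathbb Ee^{\lambda\xi}\le e^{C\lambda^2\sigma^2}$.*

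*(b) Let $\xi_1,\dots,\xi_m$ be martingale differences, each of type $(\sigma,J)$ conditionally on the past, and let $t>0$. With probability at least $1-2e^{-t}$, all partial sums have absolute value at most $C(\sigma\sqrt{mt}+Jt/R)$.*

**Proof.** From $p=R$ onwards, the terms $\lambda^p\mathbb E|\xi|^p/p!$ at least halve at each step. The first expectation is thus at most $1+2\sum_{p\ge2}(\lambda\sigma\sqrt p)^p/p!\le e^{C\lambda^2\sigma^2}$. The second claim follows from $e^r-r\le e^{|r|}-|r|$. For (b), apply Doob's inequality to $\exp(\pm\lambda\sum_i\xi_i)$ with $\lambda=\min\{\sqrt{t/m}/\sigma,\,R/(2J)\}$. ◀

### 4.2 Sums of independent vectors

Fix $s\in[1,s_0]$ and let
$$\epsilon:=\kappa^{-1}L^{-4},\qquad b:=\kappa^{-3/2}L^{-5},\qquad m:=\lceil\kappa^4s^2L^{12}\rceil,\qquad\tau:=ms^2.$$
By direct substitution,
$$L^{12}\le m\le\tau\le\frac{2R}{L^4},\qquad\kappa L^2\le\epsilon\sqrt m,\qquad\epsilon b^2m^2\le\frac{2\tau}{L^2},\qquad\frac{\kappa s^4}{b^2}\le\frac{\tau}{L^2}.\tag{5}$$
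Let $y_1,\dots,y_m$ be independent copies of $y$. Put $w_i:=y_1+\dots+y_i$ and $w:=w_m$.

▶ **Lemma 11.** *With probability at least $1-e^{-R/2}$,*
$$\ln F(bw)\le mb^2(\gamma/2+C\epsilon)\qquad\text{and}\qquad q(w)\ge m(\gamma-C\epsilon).\tag{6}$$

**Proof.** *Tame sums.* For each of the at most $n$ possible values of $y$, the variables $\langle y_i,y\rangle$ have type $(C\sqrt\kappa,4D)$. Apply Lemma 10(b) with $t=2\ell$ and take a union bound. Except with probability $2e^{-R}$, every $w_i$ is *tame*, meaning that
$$\max_y|\langle w_i,y\rangle|\le B:=C\kappa\ell.$$
A tame $w_i$ has $\|w_i\|^2=\sum_{j\le i}\langle w_i,y_j\rangle\le mB$. Note also that $bB\le R/4$. Let $u_i:=w_{i-1}$ if this sum is tame, and $u_i:=0$ otherwise.

*Tilted distributions.* Consider the density $g_i(y):=e^{b\langle u_i,y\rangle}/F(bu_i)$, which is determined by $y_1,\dots,y_{i-1}$. Since $F\ge1$, we have $g_i\le e^{R/4}$. Lemma 10(a) gives
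$$\mathbb E_y\,g_i^2\le F(2bu_i)\le e^{Cb^2mB/R}\le e^{p_0},\qquad p_0:=\kappa mb^2L^4=m\epsilon^2L^2.$$
By (5), $2\le p_0\le\epsilon^2R$. For every function $\xi$ of $y$, Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_y[g_i|\xi|]\le\big(\mathbb E_y[g_i|\xi|^{p_0/2}]\big)^{2/p_0}\le e\|\xi\|_{p_0}.$$
Let $\mu_i:=\mathbb E_y[g_iy]$ and $\Sigma_i:=\mathbb E_y[g_iyy^{\mathsf T}]$. Combining the last inequality with (3), we obtain
$$\|\mu_i\|\le C\sqrt{p_0/R},\qquad\|\Sigma_i-\Sigma\|\le C\epsilon,\qquad\max_y\langle y,\Sigma_iy\rangle\le C\kappa p_0.\tag{7}$$

*Expansion.* If all partial sums are tame, then $F(bw_i)/F(bw_{i-1})=\mathbb E_y[g_ie^{b\langle y_i,y\rangle}]$. Using $\ln r\le r-1$ and $e^r\le1+r+r^2/2+|r|^3e^{|r|}$, we get
$$\ln F(bw)\le b\sum_i\langle y_i,\mu_i\rangle+\frac{b^2}2\sum_i\langle y_i,\Sigma_iy_i\rangle+b^3\sum_ir_i(y_i),\tag{8}$$
where $r_i(y'):=\mathbb E_y\big[g_i(y)\,|\langle y',y\rangle|^3e^{b|\langle y',y\rangle|}\big]$. On the same event,
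$$q(w)=\sum_iq(y_i)+2\sum_i\langle\Sigma u_i,y_i\rangle.\tag{9}$$

*Linear and quadratic terms.* We apply Lemma 10(b) with $t=R$ to four sequences of martingale differences. Their types follow from (3) and (7). The last column uses (5) and $m\le R\le D$.

| Difference | $\sigma$ | $J$ | Bound on the absolute value of the sum |
|---|---|---|---|
| $\langle y_i,\mu_i\rangle$ | $C\sqrt{p_0}/R$ | $C\sqrt{\kappa p_0}$ | $C\kappa L^2b\sqrt m\le C\epsilon bm$ |
| $\langle y_i,\Sigma_iy_i\rangle-\operatorname{tr}(\Sigma\Sigma_i)$ | $C/\sqrt R$ | $C\kappa p_0$ | $C(\sqrt m+\kappa p_0)\le C\epsilon m$ |
| $q(y_i)-\gamma$ | $C/\sqrt R$ | $C\kappa$ | $C(\sqrt m+\kappa)\le C\epsilon m$ |
| $\langle\Sigma u_i,y_i\rangle$ | $C\sqrt{mB}/R^{3/2}$ | $C\sqrt{DmB}/R$ | $C\kappa L^2\sqrt m\le C\epsilon m$ |

By (7), we also have $\operatorname{tr}(\Sigma\Sigma_i)\le\gamma+C\epsilon$.

*Cubic terms.* Let $\Gamma:=\langle y,y'\rangle$, with $y,y'$ drawn from any two $R$-large subsets of $U$. By (4) with $p=20L$, there is a threshold $T=C\sqrt{\kappa L}$ with $\Pr[|\Gamma|>T]\le\ell^{-20}$. Lemma 10(a) gives $\mathbb Ee^{2b|\Gamma|}\le C$. Since $bT\le1$,
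$$\mathbb E\,|\Gamma|^3e^{b|\Gamma|}\le eT\,\mathbb E\Gamma^2+C(4D)^3\ell^{-10}\le C\sqrt{\kappa L}.$$
The distribution with density $g_i$ gives each vertex of $U$ mass at most $1/\lceil e^{-R}|U|\rceil$. It is therefore a mixture of uniform distributions on $R$-large subsets. Hence $r_i$ has mean at most $C\sqrt{\kappa L}$ on every $R$-large subset of $U$, so the set where it exceeds this value is not $R$-large. Except with conditional probability $e^{-R}$, we thus have $b\,r_i(y_i)\le Cb\sqrt{\kappa L}\le C\epsilon$.

Substituting these estimates in (8) and (9) gives (6). The total failure probability is at most $(m+10)e^{-R}\le e^{-R/2}$. ◀

### 4.3 Comparison with a Gaussian

Define homogeneous polynomials $h_k$ of degree $k$ by
$$\mathbb E_w\exp\big(\langle u,w\rangle-mq(u)/2\big)=\sum_{k\ge0}h_k(u).\tag{10}$$
If $w$ were Gaussian, all $h_k$ with $k\ge1$ would vanish. We now bound them at the vectors of $U$.

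▶ **Lemma 12.** *For $x$ drawn from $U$ and $k\le R/L^2$, we have $s^k\,\mathbb E|h_k(x)|\le e^{C\tau/L^2}$.*

**Proof.** Let $\mathcal G$ be the set of values of $w$ satisfying (6), and write
$$\mathbb E_w\big[\mathbf 1_{\mathcal G}(w)\exp(\langle u,w\rangle-mq(u)/2)\big]=\sum_\nu c_\nu u^\nu=\sum_kf_k(u).$$
Here $\nu$ ranges over multi-indices, and $f_k(u)=\langle T_k,u^{\otimes k}\rangle$ for a symmetric tensor $T_k$. Thus $k!\,\|T_k\|^2=\sum_{|\nu|=k}\nu!\,c_\nu^2$.

Define Hermite polynomials by $e^{\zeta t-\lambda\zeta^2/2}=\sum_kH_k(t;\lambda)\zeta^k/k!$. For $0\le\delta:=b\lambda<1$, Mehler's formula gives the absolutely convergent expansion
$$\sum_k\frac{b^k}{k!}H_k(t;\lambda)H_k(t';\lambda)=\frac1{\sqrt{1-\delta^2}}\exp\frac{btt'-b\delta(t^2+t'^2)/2}{1-\delta^2}.$$
Since $tt'\le(t^2+t'^2)/2$, for $\delta\le\epsilon$ this is at most
$$\exp\Big(\frac{1+\epsilon}2\delta^2+btt'-\frac{1-\epsilon}2b\delta(t^2+t'^2)\Big).$$
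Choose coordinates in which $m\Sigma$ is diagonal, with entries $\lambda_j$. Then $b\lambda_j\le Cbm/R\le\epsilon$. Multiplying over the coordinates, with $w'$ an independent copy of $w$, yields
$$\sum_kk!\,b^k\|T_k\|^2\le\mathbb E\Big[\mathbf 1_{\mathcal G}(w)\mathbf 1_{\mathcal G}(w')\exp\Big(\frac{1+\epsilon}2b^2m^2\gamma+b\langle w,w'\rangle-\frac{1-\epsilon}2b^2m\big(q(w)+q(w')\big)\Big)\Big].$$
Bound $q(w)$ and $q(w')$ from below by (6), and then drop $\mathbf 1_{\mathcal G}(w')$. The expectation over $w'$ is $\mathbb E_{w'}e^{b\langle w,w'\rangle}=F(bw)^m$, which is also bounded by (6). The main terms cancel, as $\gamma/2+\gamma/2-\gamma=0$, and we are left with
$$\sum_kk!\,b^k\|T_k\|^2\le e^{C\epsilon b^2m^2}.\tag{11}$$

Next, for $x,x'$ drawn from $U$, Cauchy–Schwarz gives
$$\mathbb E|f_k(x)|=\big\langle T_k,\mathbb E[\operatorname{sgn}(f_k(x))\,x^{\otimes k}]\big\rangle\le\|T_k\|\,\big(\mathbb E|\langle x,x'\rangle|^k\big)^{1/2}.$$
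Let $a:=s^2/b$. By Lemma 8(b), $a^k\,\mathbb E|\langle x,x'\rangle|^k/k!\le(C\kappa a^2/k)^{k/2}\le e^{C\kappa a^2}$. Together with (11) and (5), this gives
$$\big(s^k\,\mathbb E|f_k(x)|\big)^2\le e^{C\epsilon b^2m^2+C\kappa a^2}\le e^{C\tau/L^2}.$$

Finally, $|\langle x,w\rangle|\le2mD$ and $q(x)\le4D^2$. By Cauchy's estimate on the circle $|\zeta|=1/(2mD)$, the coefficient of $\zeta^k$ in $\exp(\zeta\langle x,w\rangle-\zeta^2mq(x)/2)$ has absolute value at most $e^2(2mD)^k$. By Lemma 11,
$$s^k|h_k(x)-f_k(x)|\le e^{2-R/2}(2mDs)^k\le e^{2-R/2+4Lk}\le1.$$
◀

### 4.4 Bounding the probability of orthogonality

**Proof of Theorem 9.** We prove (2). Call $x$ *typical* if
$$\tfrac1{10}\le\langle x,M_Ux\rangle=\langle x,\bar x\rangle^2+q(x)\le5.$$
This quantity has mean $\|M_U\|^2\in[1/9,4]$ and, by Lemma 7(b), variance $O(1/R)$. Thus $x$ is typical except with probability $O(1/R)$.

For a large constant $C_1$, call $x$ *$s$-good* if $\sum_{k\le R/L^2}|h_k(x)|s^k\le e^{C_1\tau/L^2}$. Recall that $m$, $\tau$, and $h_k$ depend on $s$. For each $s\in[1,s_0]$, Lemma 12 and Markov's inequality show that $x$ is $s$-good except with probability $Re^{-\tau/L^2}\le\ell^{-2}$.

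Fix a typical, $s$-good $x$. Write $q:=q(x)$ and $Z:=\langle x,w\rangle$. By (10),
$$\frac{\mathbb EZ^N}{N!}=\sum_{k+2j=N}h_k(x)\frac{(mq/2)^j}{j!}.\tag{12}$$
Moreover,
$$\sum_{k\le R/L^2}\ \sum_{j\ge0}|h_k(x)|\frac{(mq/2)^j}{j!}s^{k+2j}\le\Delta:=e^{\tau(C_1/L^2+q/2)}\le e^{3\tau}.\tag{13}$$
In particular, $s^N\mathbb EZ^N\le N!\,\Delta$ for even $N\le R/L^2$.

We have to bound the mean over $x$ of
$$\beta_x:=\Pr_{x'}[\langle x,x'\rangle=0]=\Pr_y[\langle x,y\rangle=-\langle x,\bar x\rangle].$$
Let $C_2:=8(C_1+1)$. We split the typical vectors into two classes.

*Small variance: $q<C_2/L^2$.* Then $|\langle x,\bar x\rangle|\ge1/4$, so $|Z|\ge m/4$ with probability at least $\beta_x^m$. Take $s=30L$ and an even $N\in[2mL,2mL+2]$. We have $\Delta\le e^{Cm}$ and $sm/4\ge eN$. If $x$ is $s$-good, then
$$\beta_x^m\le N!\,\Delta\,(sm/4)^{-N}\le e^{Cm-N},$$
so $\beta_x\le C\ell^{-2}$. This class contributes $O(\ell^{-2})$ to $\mathbb E\beta_x$.

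*Large variance: $q\ge C_2/L^2$.* Let $\varphi_x(t):=\mathbb E_ye^{\mathrm it\langle x,y\rangle}$. Fix $s\in[1,s_0]$, assume that $x$ is $s$-good, and take an even $N\in[10\tau,10\tau+2]$. By (5), $N\le R/L^2$.

Replace $\varphi_x(s/2)^m=\mathbb Ee^{\mathrm isZ/2}$ by its Taylor polynomial of degree $N-1$. The error is at most $(s/2)^N\mathbb EZ^N/N!\le2^{-N}\Delta$. Expand this polynomial by (12), and add all terms with $k<N\le k+2j$. By (13), the additional error is at most $2^{-N}\Delta$. The resulting sum is
$$e^{-\tau q/8}\sum_{k<N}h_k(x)(\mathrm is/2)^k.$$
Since $2^{-N}\Delta\le e^{-3\tau}$,
$$|\varphi_x(s/2)|^m\le e^{\tau(C_1/L^2-q/8)}+2e^{-3\tau}\le3e^{-\tau/L^2}.$$
Taking $m$-th roots gives $|\varphi_x(s/2)|\le3e^{-s^2/L^2}$. Let $I(x)$ be the indicator of the present class. For every $s\in[0,s_0]$, the case $s<1$ being trivial, we obtain
$$\mathbb E_x\big[I(x)\,|\varphi_x(s/2)|\big]\le3e^{-s^2/L^2}+\ell^{-2}.$$
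By Esseen's inequality [10], a real random variable with characteristic function $\varphi$ has no atom of mass above $(C/T)\int_0^T|\varphi(t)|\,dt$, for any $T>0$. With $T=s_0/2$, this gives
$$\mathbb E_x[I(x)\beta_x]\le\frac C{s_0}\int_0^{s_0}\big(3e^{-s^2/L^2}+\ell^{-2}\big)\,ds\le\frac{CL}{s_0}.$$
Adding the two classes and the vectors that are not typical proves (2). ◀

## 5 From cores to stable sets

### 5.1 The rounding procedure

Let $\beta:=C\kappa L^6R^{-1/4}$ be the bound in Theorem 9, with $C\ge1$. Note that $\beta\ge\ell^{-2}$. For $\beta\le1/4$, consider the following procedure. We use it only to prove existence, and make no claim on its running time.

> **Algorithm 1:** Construction of a stable set $Y$.
>
> Let $Y:=\emptyset$, and let $U$ be a core of $W$.
>
> **While** $\Phi(U)\ge R/2$:
> 1. Choose $i\in U$ with at most $\beta|U|$ neighbours in $U$, and add it to $Y$.
> 2. Choose $A\subseteq U$ of size $\lfloor\beta|U|\rfloor+1$ containing $i$ and its neighbours in $U$.
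> 3. Replace $U$ by a core of $U\setminus A$.

**Proof of Theorem 2.** By adjusting $C$, we may assume that $n$ is large and, as in Section 3, that $D\le\ell^3$. We claim that $\alpha(G)\ge R/(24\beta L)$. If $\beta>1/4$, this follows from Lemma 5.

Otherwise, run Algorithm 1. Adjacent vertices have orthogonal vectors, so Theorem 9 provides the vertex in Step 1. By Lemma 7(a), $\beta\le|A|/|U|\le2\beta$. The set $U\setminus A$ is $(6R+1)$-large in $W$, so it has a core. The set $Y$ is stable by construction.

Initially, $\Phi(U)\ge\Phi(W)\ge R$. By Lemma 7(c), each iteration lowers the potential by at most $4\beta\ln(e/\beta)\le12\beta L$. There are therefore at least $R/(24\beta L)$ iterations, which proves the claim. It follows that
$$\alpha(G)\ge c\,\frac{R^{9/4}}{DL^7}\ge c\,\frac{\ell^{9/4}}{L^{14}}\cdot\frac{\vartheta(G)}n.$$
◀

### 5.2 Consequences

For weights $\omega\ge0$, let $\alpha(G,\omega)$ be the maximum weight of a stable set. Let $\vartheta(G,\omega)$ be the maximum of $\sum_i\omega_i\langle v_0,v_i\rangle^2$ over the vectors described in Section 3.1.

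▶ **Corollary 13.** *For every graph on $n\ge16$ vertices:*

*(a) $\vartheta(G,\omega)\le C\,\dfrac{n\ln\ln n}{\psi(n)}\,\alpha(G,\omega)$ for all $\omega\ge0$;*

*(b) $\bar\chi(G)\le C\,\dfrac n{\psi(n)}\,\vartheta(G)$;*

*(c) if $\alpha(G)\le k$ and $\vartheta(\bar G)\le k$, then $n\le\exp(k^{8/9+o(1)})$ as $k\to\infty$.*

**Proof.** We may assume that $n$ is large, so that $\psi(n')\ge c\,\psi(n)$ for $\sqrt n\le n'\le n$.

(a) Every induced subgraph $H$ satisfies $\vartheta(H)\le Cn\,\alpha(H)/\psi(n)$. This follows from Theorem 2 if $H$ has at least $\sqrt n$ vertices, and is trivial otherwise. Scale the weights so that their maximum is $1$, which gives $\alpha(G,\omega)\ge1$. Weights below $\ell^{-3}$ contribute at most $n/\ell^3$. The remaining vertices form $O(L)$ classes, within each of which the weights differ by a factor of at most $2$. Each class contributes at most $Cn\,\alpha(G,\omega)/\psi(n)$.

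(b) By [17], a graph $H$ on $n'$ vertices satisfies $\vartheta(H)\vartheta(\bar H)\ge n'$. If $H$ is an induced subgraph of $G$ with $n'\ge\sqrt n$, then $\vartheta(\bar H)\ge n'/\vartheta(G)$. Theorem 2, applied to $\bar H$, gives a clique of $H$ of size at least $c\,\psi(n)/\vartheta(G)$. Remove such cliques until fewer than $\sqrt n$ vertices remain, and cover those by singletons.

(c) The same inequality gives $\vartheta(G)\ge n/k$, so $\psi(n)\le Ck^2$ by Theorem 2. ◀

## 6 Concluding remarks

We have shown that the gap of Lovász's Theta function is at most $n/(\log n)^{9/4-o(1)}$. This is of smaller order than the gaps of the clique cover number, of Szegedy's bound, and of rank inequalities with any fixed bound on the RHS. The comparison is asymptotic and concerns worst cases. It is consistent with the finding in [6, 7] that $\rho_k$ is the stronger bound on many individual graphs.

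We have not determined the order of the gap. The exponent $1/4$ in Theorem 9 comes from two requirements. Lemma 11 needs $m\ge\kappa^4s^2$, since it bounds all terms beyond the second order in absolute value. Lemma 12 is applied to degrees of order $ms^2$, which must stay below $R$. A finer treatment of the higher-order terms is a natural route to a better exponent.
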